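# Executable Abstractions of Noisy Sensors in Static Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Abstraction lets a robot programmer replace a long sequence of noisy measurements by one high-level sensing action. Under the bisimulation of Hofmann and Belle, an abstract reading must produce exactly the belief that the measurements produce. We ask how many readings such an action needs if the program behind it has to terminate almost surely. We consider sensors with finitely many readings and positive rational likelihoods that observe an unchanging value from a finite set. Suppose the sensors jointly distinguish all values, and the likelihood ratios of different sensors are multiplicatively independent. Then identifying the value with error $\varepsilon$ takes $\Theta(\log^D(1/\varepsilon))$ abstract readings, where $D$ is a decision-tree cost determined by the multiplicative ranks of the sensors. Without independence, it is undecidable whether two abstract readings suffice, even for a single hidden bit. Nevertheless, deciding whether a *given* abstract sensor can be implemented is EXPTIME-complete, and finite-state programs suffice.

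## 1 Introduction

A *virtual sensor* is a program that takes many unreliable measurements and presents them as one reliable measurement. A robot may look at a door twenty times, while its task-level program sees a single action that returns *open* or *closed*. Hofmann and Belle [7] give such abstractions a semantics by relating a high-level and a low-level action theory through a bisimulation that preserves degrees of belief. One of their motivations is that high-level programs should survive hardware upgrades.

Preserving belief is a strong requirement. Two measurement sequences can share an abstract reading only if they lead to the same posterior. The robot chooses which sensor to use and when to stop, but it does not choose what it measures. This raises a question: *how many readings must an abstract sensor have if the robot is actually to run it?*

In this paper, we study this question for finitely many sensors that observe a static value from a finite set. Each sensor has finitely many readings, all with positive rational likelihoods, and the abstraction keeps the observed fluent. Section 3 defines *executable* refinement mappings, which terminate almost surely. Section 4 gives three results.

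1. Whether a given abstract sensor has an executable refinement is EXPTIME-complete. If it has one, it has a finite-state one.
2. For sensors that jointly distinguish all values and are multiplicatively independent of each other, the least number of abstract readings at error $\varepsilon$ is $\Theta(\log^D(1/\varepsilon))$, for an explicit integer $D$. For a single sensor whose likelihood ratios generate a group of rank $r$, we have $D=r-1$.
3. Without independence, the least number of readings is not computable. It is undecidable whether a set of sensors for one bit has any executable abstraction with two readings.

Thus the arithmetic of a noise profile governs the size of its abstractions, and we show that a strictly better sensor may implement none of the abstractions of the sensor it replaces. Section 5 concludes. All proofs follow the references.

## 2 Background and Related Work

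**Abstraction of action theories.** Bacchus et al. [1] add noisy sensing to the situation calculus, and Belle and Lakemeyer [3] give a modal account. Banihashemi et al. [2] introduce refinement mappings and sound and complete abstraction for non-probabilistic theories. Luo et al. [9] use forgetting to obtain such abstractions from a given mapping. Hofmann and Belle [7] extend the framework to noisy Golog programs and prove preservation theorems. They leave abstraction generation and sensor replacement to future work. In their example, a sonar action sets the robot's location to the measured value. Our sensors have no physical effect.

**Sequential experiments.** Repeating a measurement until the evidence suffices goes back to Wald [14]. Li and Liu [8] reproduce one experiment exactly by sampling another. Their reports may discard information, so a report need not carry the sampler's own posterior. Ni et al. [11] do preserve posteriors, and characterize optimal persuasion by sequences of permitted experiments. Bordais and Raskin [4] approximate optimal values in decision processes with a static hidden environment. Our concern is the number of terminal posteriors and the decidability of reaching them exactly. The closest counting result we know is DeGroot's [6] linear lower bound on the number of stopping points of a bounded binomial sampling plan. It corresponds to a single two-reading sensor of rank two.

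**Vector addition games.** Niskanen et al. [12] prove that reaching a given vector in a stateless two-player game is undecidable. We borrow their ideas of storing control states in the vector and checking a simulation by emptying counters. Bayesian updating makes reaching a *given* target decidable, so our reduction has to work for targets that are not known in advance.

## 3 Sensor Theories

### 3.1 Basic Action Theories

Fix a finite set $X$ of at least two values.

**Definition 1 (Sensor).** A *sensor* $s$ has a finite set $Y_s$ of readings and rational likelihoods $L(y\mid x)>0$ with $\sum_{y\in Y_s}L(y\mid x)=1$ for each $x\in X$. Two values are in the same *$s$-class* if they induce the same distribution on $Y_s$. We require at least two classes. A *suite* $S$ is a nonempty finite set of sensors with disjoint reading sets, whose union is $Y$.

Each reading is an action, and using $s$ lets nature choose an action from $Y_s$. The theory $\Sigma_S$ has one domain fluent $\mathit{Val}$ and the axioms

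$$
\begin{aligned}
&\textstyle\bigvee_{x\in X}\forall v\,(\mathit{Val}(v)\equiv v=x),\\
&\textstyle\square\,\mathit{Poss}(a)\equiv\bigvee_{y\in Y}a=y,\\
&\square\,\mathit{Poss}(a)\supset([a]\mathit{Val}(v)\equiv \mathit{Val}(v)),\\
&\textstyle\square\,l(a,u)\equiv\bigvee_{x,y}\big(a=y\wedge \mathit{Val}(x)\wedge u=L(y\mid x)\big)\vee\big(u=0\wedge\bigwedge_y a\ne y\big),\\
&\square\,\mathit{oi}(a,a')\equiv a=a'.
\end{aligned}
$$

Here $\square$ ranges over all action sequences, $l$ gives likelihoods, and $\mathit{oi}$ relates the actions that the agent cannot tell apart.

We use the semantics of [7]. A model consists of an actual world and a weight function $d$ on worlds. By a *model of $\Sigma$* we mean one in which $\Sigma$ is both true and known. A state is a pair $(w,z)$ of a world and a trace. Its weight is $d(w)$ times the likelihood of $z$ in $w$, normalized over the executable states indistinguishable from it. For $\Sigma_S$, this is Bayes' rule with $L(y_1\cdots y_n\mid x)=\prod_iL(y_i\mid x)$.

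### 3.2 Executable Abstraction

The high-level theory $\Sigma_H$ is the theory of a single sensor $H$ with reading set $O$. A *refinement mapping* $m$ maps $\mathit{Val}$ to itself and each $o\in O$ to a Golog program $m(o)$ over $\Sigma_S$.

An *$m$-bisimulation* [7] relates high-level states to low-level states so that every related pair satisfies the following.

- **(B1)** Both traces are executable, and the states agree on $\mathit{Val}$. (As in the example of [7], the predicates $\mathit{Poss}$, $l$ and $\mathit{oi}$ are not compared.)
- **(B2)** If the partners of the high-level state are grouped by indistinguishability, each group has the normalized weight of that state.
- **(B3)** An action $o$ is possible iff $m(o)$ has a trace, and every such trace leads to a partner of the $o$-successor.
- **(B4)** Any executable state with positive initial weight that is indistinguishable from one member of the pair has a partner indistinguishable from the other.

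Two models are *bisimilar* if their initial states are related by a bisimulation that is *definite*, meaning that no low-level state has two partners. The abstraction is *sound* if each model of $\Sigma_S$ is bisimilar to some model of $\Sigma_H$, and *complete* if the converse holds. We use one theorem of [7]: related states of bisimilar models satisfy the same static formulas under $m$. In particular, they have the same degrees of belief in $\mathit{Val}(x)$.

As a running example, let $X=\{0,1\}$, and let $s_{\rm old}$ report the value correctly with probability $0.8$. Map *yes* to $n$ positive readings and *no* to $n$ negative readings. This is a sound and complete abstraction by a sensor of accuracy $4^n/(4^n+1)$. Yet both programs block on any mixed sequence of readings. We exclude such mappings as follows.

**Definition 2 (Policy).** A *policy* maps each history of readings either to the next sensor or to an output, with which it stops. It is *terminating* if it stops with probability one for every true value. We write $Z_o$ for the set of reachable histories at which it outputs $o$.

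**Definition 3 (Implementation).** A mapping $m$ is *executable* if there is a terminating policy such that, under the uniform prior and for every true value, the traces of each $m(o)$ from the initial state are exactly $Z_o$. The suite $S$ *implements* $H$ if $\Sigma_H$ is a sound and complete abstraction of $\Sigma_S$ relative to an executable mapping.

Referring to just one prior makes our lower bounds stronger. The mappings we construct run the same policy under every prior and after every executable trace.

**Definition 4 (Abstraction Size).** An implementation has *error at most $\varepsilon$* if some function $O\to X$ recovers the true value from the policy's output with probability at least $1-\varepsilon$, for every true value. For $0<\varepsilon<1/2$, let $N_S(\varepsilon)$ be the least $|O|$ among such implementations.

## 4 Abstracting Sensors

### 4.1 Implementing a Given Sensor

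Beliefs depend on likelihoods only up to a common factor.

**Definition 5 (Evidence).** Let $G$ be the group of positive rational vectors indexed by $X$, under coordinatewise multiplication and modulo constant vectors. We write $G$ additively. The *evidence* $\mathrm{ev}(z)$ of a history $z$ is the class of $L(z\mid\cdot)$, and $A_s=\{\mathrm{ev}(y):y\in Y_s\}$. For $g\in G$, let $b(g)$ be the probability vector in the class $g$.

A terminating policy is *exact for $H$* if every $Z_o$ is nonempty and $\mathrm{ev}(z)=\mathrm{ev}(o)$ for all $z\in Z_o$.

**Lemma 1.** *(a) If $S$ implements $H$, then the policy of the mapping is exact for $H$. (b) Every finite-state policy that is exact for $H$ is the policy of an implementation of $H$.*

The robot must therefore steer a walk in $G$ into a finite set $F$. Let $W_F$ be the set of $g\in G$ for which some terminating policy satisfies $g+\mathrm{ev}(z)\in F$ at all its stopping histories $z$. Call $W\subseteq G$ *$F$-closed* if each $g\in W\setminus F$ has a *witness* $s\in S$ with $g+A_s\subseteq W$.

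The beliefs that the robot can reach may be dense. Even so, only finitely many of them are of any use.

**Lemma 2.** *Let $F\subseteq G$ be finite and nonempty. Let $K$ be a common denominator of the likelihoods of $S$, let $\beta=\min_{f\in F,\,x\in X}b_x(f)$, and let $t=\lceil4K^2/\beta^2\rceil$.*

*(a) $W_F$ is $F$-closed, and each of its elements has the form $f-\mathrm{ev}(z)$ with $f\in F$ and $|z|\le t$. Hence $|W_F|\le|F|(t+1)^{|Y|}$.*

*(b) From any point of a finite $F$-closed set, following fixed witnesses reaches $F$ almost surely. Hence $W_F$ is the largest finite $F$-closed set.*

**Theorem 1.** *Given a suite $S$ and a sensor $H$, with likelihoods in binary, deciding whether $S$ implements $H$ is EXPTIME-complete. Hardness holds for $|X|=|O|=2$. If an implementation exists, there is one with a finite-state policy.*

Continuing the example, we identify $G$ with the positive rationals through the ratio $L(z\mid1)/L(z\mid0)$. The evidences of $s_{\rm old}$ are $4$ and $1/4$. Stopping at $4^{\pm n}$, as in Wald's test, gives two-reading abstractions of arbitrarily small error.

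Now upgrade to a sensor $s_{\rm new}$ that is correct with probability $0.9$ on value $1$ and $0.8$ on value $0$. Its evidences are $9/2$ and $1/8$. An exact policy for this sensor reads at least once and stays within the finite set $W_{A_H}$. On a run of positive readings, it therefore stops at $(9/2)^j$ for some $j\ge1$. This is not a power of $4$, so *no abstract sensor is implemented by both $s_{\rm old}$ and $s_{\rm new}$*.

### 4.2 The Size of an Abstraction

Next, we determine how large the replacement abstraction has to be.

**Definition 6 (Rank and Cost).** Let $G_s$ be the subgroup of $G$ generated by $A_s$. As $G$ is torsion-free, $G_s\cong\mathbb Z^{r_s}$, and we call $r_s\ge1$ the *rank* of $s$. A suite is *independent* if the sum of its groups $G_s$ is direct. It is *separating* if any two values lie in different $s$-classes for some $s$.

Consider decision trees that determine $x$, where a query $s$ returns the $s$-class of $x$ without noise and costs $r_s-1$. For a separating suite, $D(S)$ is the least worst-case cost of such a tree.

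A single sensor is always independent. So are sensors whose likelihood ratios involve disjoint sets of primes.

**Theorem 2.** *For each fixed separating and independent suite $S$, as $\varepsilon\to0$,*
$$N_S(\varepsilon)=\Theta\big(\log^{D(S)}(1/\varepsilon)\big).$$
*The upper bound holds without independence.*

Intuitively, a reliable policy must withstand an arbitrary block of about $\log(1/\varepsilon)$ initial readings of each sensor. Such a block spreads the evidence over many points. Later readings can gather these points in only one of the $r_s$ dimensions.

In the example, the upgrade raises the rank from one to two, and the size from $2$ to $\Theta(\log(1/\varepsilon))$. For another example, consider a sensor on $q\ge2$ locations that is correct with probability $0.8$ and errs uniformly otherwise. Its rank is $q-1$, so it needs $\Theta(\log^{q-2}(1/\varepsilon))$ abstract readings.

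The lower bound does need independence. Add to $s_{\rm new}$ its mirror image, with evidences $2/9$ and $8$. Both sensors have rank two, so $D=1$. However, reading them in pairs, in the manner of von Neumann [13], yields evidence $36$, $1$ or $1/36$. Two abstract readings again suffice at every error.

### 4.3 Finding a Smallest Abstraction

Cancellations between sensors are rich enough to simulate computation.

**Theorem 3.** *It is undecidable whether a given suite over $X=\{0,1\}$ implements some sensor with two readings. The problem is $\Sigma^0_1$-complete. For each fixed $0<\varepsilon<1/2$, the function $S\mapsto N_S(\varepsilon)$ on these suites is not computable.*

One construction gives both this theorem and the hardness part of Theorem 1.

**Definition 7 (Machine).** A *machine* has finitely many states, an initial state $p_0$, $k$ counters, and finitely many instructions $(p,\Delta,J,R)$. Here $p$ is a state, $\Delta\in\{0,\pm e_1,\dots,\pm e_k\}$ for the unit vectors $e_i$, $J\subseteq\{1,\dots,k\}$, and $R$ is a possibly empty set of states.

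Write $\mathbb N^J$ for the vectors of $\mathbb N^k$ that vanish outside $J$. The instruction is *enabled* at a configuration $(p,c)$, with $c\in\mathbb N^k$, if $c+\Delta\in\mathbb N^J$. Its successors are $(p',c+\Delta)$ for $p'\in R$. An *invariant* is a set of configurations containing $(p_0,0)$ in which each member has an enabled instruction whose successors all lie in the set.

We translate a machine $M$ into rules on *positions* $(q,h,c)$, with a height $h\in\mathbb Z$ and counters $c\in\mathbb Z^k$. The component $q$ is either an *exit* $\top,\bot$ or a *mode*. The modes are the states of $M$ and the emptying modes $E_J$, where $J$ is empty or occurs in an instruction. A rule has a source mode and several branches. A branch $(q',\eta,\Delta)$ leads from $(q,h,c)$ to $(q',h+\eta,c+\Delta)$.

| Rule | One for each | Source | Branches |
|---|---|---|---|
| 1 | instruction $(p,\Delta,J,R)$ | $p$ | $(E_J,1,\Delta)$, $(E_J,-1,\Delta)$, and $(p',-\sum_i\Delta_i,\Delta)$ for $p'\in R$ |
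| 2 | $J$ and $\Delta\in\{0\}\cup\{-e_i:i\in J\}$ | $E_J$ | $(E_J,1,\Delta)$, $(E_J,-1,\Delta)$ |
| 3 | $J$ | $E_J$ | $(\top,1,0)$, $(p_0,-2,0)$ |
| 4 | $J$ | $E_J$ | $(E_J,1,0)$, $(\bot,-1,0)$ |

The robot picks a rule and nature picks a branch. By Rule 3, any attempt to leave through $\top$ may start the machine.

Sensors have no modes, so we store the mode in the evidence. Give each mode **two** labels and each exit one label, denoted by the exit itself. Choose distinct odd primes $\pi_\tau$ for the labels and $\kappa_i$ for the counters. Let $\lambda$ be the least power of two exceeding the product of all these primes. The *code* of a position with label $\tau$ is
$$\langle\tau,h,c\rangle=\pi_\tau\,\lambda^h\prod_i\kappa_i^{c_i}.$$

For each rule and each label $\sigma$ of its source, the suite $S_M$ contains a sensor with evidence set
$$\{\langle\tau,\eta,\Delta\rangle/\pi_\sigma:\ (q',\eta,\Delta)\text{ a branch},\ \tau\text{ a label of }q'\}.$$
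Finally, let $\pi_0$ be the prime of a fixed label of $E_\emptyset$. For $T\ge1$, let $H_T$ be the two-reading sensor with evidences $\langle\top,T,0\rangle/\pi_0$ and $\langle\bot,-T,0\rangle/\pi_0$.

**Lemma 3.** *The suite $S_M$ and the sensor $H_T$ exist and are computable in time polynomial in $|M|$ and $T$. Moreover:*

*(a) If $M$ has a finite invariant whose counter sums are at most $T-3$, then $S_M$ implements $H_T$. The error tends to zero as $T\to\infty$.*

*(b) If $S_M$ implements any sensor with two readings, then $M$ has a finite invariant.*

## 5 Conclusion

We have studied belief-preserving abstraction of sensors with positive rational likelihoods in finite static domains, under the requirement of almost-sure termination. For separating independent suites, multiplicative ranks determine the size of the smallest abstraction up to constant factors. For arbitrary suites, one can decide whether new hardware supports a given abstract sensor, but no algorithm can always generate a smallest one.

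The growth of $N_S(\varepsilon)$ for dependent suites remains open. Our decidability proof also does not cover actuators or zero likelihoods. Finally, the upgrade example suggests that portability across hardware calls for a notion of abstraction in which the high-level agent may know less than the low-level one.

## Proofs

### Proof of Lemma 1

(a) Apply soundness to a low-level model with uniform prior. Beliefs are preserved, so the bisimilar high-level model also has uniform prior. By (B3), each $Z_o$ is nonempty, and each $z\in Z_o$ leads to a partner of the $o$-successor. The two posteriors are $b(\mathrm{ev}(z))$ and $b(\mathrm{ev}(o))$. They agree, so $\mathrm{ev}(z)=\mathrm{ev}(o)$.

(b) Each $Z_o$ is regular. Let $m(o)$ be a regular expression for it, read as a Golog program. All readings are always possible, so its traces are exactly $Z_o$, and $m$ is executable.

For each $x$, both theories have continuum many worlds with value $x$, because predicates outside the theories are unconstrained. Fix a value-preserving bijection $w\mapsto\bar w$ from the worlds of $\Sigma_S$ to those of $\Sigma_H$. Given a model of either theory, transport the actual world and the weights along this bijection, and give all remaining worlds weight zero. The result is a model of the other theory. Worlds violating the original theory play no role: since the theory is known, they have weight zero or are distinguishable from the actual world.

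For all worlds $w$ of $\Sigma_S$ and all $n\ge0$, relate
$$(\bar w,o_1\cdots o_n)\quad\text{to}\quad(w,z_1\cdots z_n)\qquad\text{whenever }z_i\in Z_{o_i}\text{ for all }i.$$
The sets $Z_o$ are disjoint, and their union is prefix-free. It omits the empty history because $|O|\ge2$. Factorizations are therefore unique, and the relation is definite.

Conditions (B1) and (B3) hold by construction. Condition (B4) holds because indistinguishable states have the same trace, and the same pairs of traces are related in every world. For (B2), each group of partners is a singleton. By exactness, $L(z_1\cdots z_n\mid\cdot)$ is proportional to $L(o_1\cdots o_n\mid\cdot)$, and the factor cancels on normalization. ∎

### Proof of Lemma 2

Put $\Phi(g)=\|b(g)\|_2^2\in(0,1]$. Fix $g$ and $s$, and let $p(y)=\sum_xb_x(g)L(y\mid x)$ for $y\in Y_s$. By Bayes' rule, the vectors $b(g+\mathrm{ev}(y))$ have mean $b(g)$ under $p$. Computing their variance gives
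$$\sum_yp(y)\Phi(g+\mathrm{ev}(y))-\Phi(g)=\sum_{x,y}\frac{b_x(g)^2\,(L(y\mid x)-p(y))^2}{p(y)}.$$
Since $s$ has at least two classes, some reading has two likelihoods that differ by at least $1/K$. One of them differs from $p(y)$ by at least $1/(2K)$. Hence some $y\in Y_s$ satisfies
$$\Phi(g+\mathrm{ev}(y))\ \ge\ \Phi(g)+\frac{\min_xb_x(g)^2}{4K^2}.\tag{1}$$

(a) Let $g\in W_F\setminus F$. Its policy begins with some sensor $s$. Every reading has positive probability under every value, so every continuation of the policy is terminating. Thus $g+A_s\subseteq W_F$.

Draw the true value from $b(g)$ and run the policy. It stops almost surely, so Bayes' rule expresses $b(g)$ as an average of the vectors $b(f)$ with $f\in F$. Therefore all coordinates of $b(g)$ are at least $\beta$.

Now follow witnesses from $g$, each time taking a reading that satisfies (1). The path stays in $W_F$, and each step raises $\Phi$ by at least $1/t$. It must reach $F$ within $t$ steps. The size bound follows because $\mathrm{ev}(z)$ depends only on how often each reading occurs in $z$.

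(b) Let $W$ be finite and $F$-closed. By (1), each point of $W$ has a path to $F$ along which $\Phi$ strictly increases. This path has at most $|W|$ steps, so it has probability at least $K^{-|W|}$ under every value. As this bound holds from every point, $F$ is reached almost surely. ∎

### Proof of Theorem 1: Upper Bound and Finite-State Policies

Let $F=A_H$. The bound $t$ is exponential in the input size. Lemma 2(a) therefore gives exponentially many candidates for elements of $W_F$, each of at most exponential length. Repeatedly delete the candidates outside $F$ that have no witness within the remaining set. By Lemma 2(b), the result is $W_F$.

We must also ensure that every output occurs. Derive pairs $(g,P)$ with $g\in W_F$ and $P\subseteq O$ as follows:

- Derive $(g,\emptyset)$ for every $g\in W_F$.
- Derive $(\mathrm{ev}(o),\{o\})$ for every $o\in O$.
- If, for some $s$, pairs $(g+\mathrm{ev}(y),P_y)$ have been derived for all $y\in Y_s$, derive $(g,\bigcup_yP_y)$.

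There are exponentially many pairs and rule instances, so saturation takes exponential time. We claim that $S$ implements $H$ iff $(0,O)$ is derivable.

Given an exact policy, choose one $z_o\in Z_o$ for each $o$. Every reachable history $z$ has evidence in $W_F$. The pair $(\mathrm{ev}(z),\{o:z\text{ is a prefix of }z_o\})$ is derivable by the first rule if the set is empty, and by backward induction along the $z_o$ otherwise. The empty history gives $(0,O)$.

Conversely, follow a finite derivation tree of $(0,O)$ as a policy. At a leaf $(\mathrm{ev}(o),\{o\})$, output $o$. At a leaf $(g,\emptyset)$, follow fixed witnesses to $F$ and output a reading with the evidence reached. This policy is finite-state and exact. Lemma 1 now gives both directions of the claim. Hardness is proved together with Theorem 3. ∎

### Proof of Theorem 2

Throughout, constants may depend on $S$.

**Upper bound.** Fix $s$, identify $G_s$ with $\mathbb Z^{r_s}$, and let $C$ be the largest maximum norm of an element of $A_s$. Consider the routine that reads $s$ until the evidence it has collected has norm greater than $Cn$. It is finite-state and takes more than $n$ readings. It stops almost surely, because $2Cn+1$ repetitions of a reading with nonzero evidence force an exit. Its exit points have norm in $(Cn,Cn+C]$, so there are $O(n^{r_s-1})$ of them.

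From the exit point, estimate the $s$-class by maximum likelihood. Let $x$ be the true value, and let $x'$ be in another class. Then $\rho=\sum_{y\in Y_s}\sqrt{L(y\mid x)L(y\mid x')}<1$. Apply Markov's inequality to the square root of the likelihood ratio: after $j$ readings, $x'$ is at least as likely as $x$ with probability at most $\rho^j$. Summing over $j>n$ and over $x'$ bounds the error of the routine by $e^{-\Omega(n)}$.

Take an optimal decision tree with no repeated queries and no unreachable nodes. Answer its queries with these routines, and stop with an arbitrary guess if an answer has no branch. Output the sequence of exit points. There are $O(n^{D(S)})$ outputs, and each determines both the guess and the total evidence. By a union bound, the error is at most $\varepsilon$ for some $n=O(\log(1/\varepsilon))$.

Let $H$ have the outputs that occur as its readings, with likelihoods $\sum_{z\in Z_o}L(z\mid x)$. These are positive, and they are rational as absorption probabilities of a finite rational Markov chain. They depend on $x$ because $\varepsilon<1/2$. All histories in $Z_o$ have the same evidence, so the policy is exact for $H$, and Lemma 1(b) applies.

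**Spreading the evidence.** For the lower bound, we first prove the following.

*Claim. For each sensor $s$ and each $n\ge1$, there is a distribution on $Y_s^n$ with this property. Draw a prefix from it, and continue with independent readings from $L(\cdot\mid x)$. For all $x\in X$ and $g\in G_s$, the probability that some initial segment of length at least $n$ has evidence $g$ is $O(n^{1-r_s})$, uniformly in $g$.*

Write $r=r_s$ and view $A_s$ as a subset of $\mathbb R^r$. It spans $\mathbb R^r$, so its affine hull has dimension $a\in\{r-1,r\}$. Choose $a+1$ readings with affinely independent evidences. Choose their multiplicities uniformly among the nonnegative integer vectors with sum $n$, and list the readings in a fixed order. The evidence of this prefix is uniform on a set $U$ of size $\binom{n+a}{a}\ge n^a/a!$.

Let $V_j$ be the evidence of the next $j$ readings. It is independent of the prefix, so the probability in question is at most
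$$a!\,n^{-a}\ \mathbb E\,\#\{j\ge0:g-V_j\in U\}.\tag{2}$$

If $a=r-1$, the affine hull misses the origin, so some linear functional equals $1$ on $A_s$. It equals $n$ on $U$ and $j$ at $V_j$. At most one $j$ is counted in (2), which is therefore $O(n^{1-r})$.

If $a=r$, choose $x'$ outside the $s$-class of $x$, and consider the homomorphism $\varphi(g)=\log(b_x(g)/b_{x'}(g))$. Then $\varphi(V_j)$ is a random walk with bounded steps. Its drift $\mu$ is a Kullback–Leibler divergence between distinct distributions, so $\mu>0$. The condition $g-V_j\in U$ confines the walk to an interval of length $\ell=O(n)$. After the first visit to this interval, the probability of another visit $j\ge2\ell/\mu$ steps later is $e^{-\Omega(j)}$ by Hoeffding's inequality. The expectation in (2) is thus $O(n)$. This proves the claim.

**Lower bound.** Take an implementation with error at most $\varepsilon$. Its policy is exact by Lemma 1(a). With $K$ as in Lemma 2, put
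$$n=\left\lfloor\frac{\log(1/\varepsilon)}{2|S|\log K}\right\rfloor,$$
and let $\varepsilon$ be so small that $n\ge1$ and $|X|\sqrt\varepsilon\le1/2$.

Give each sensor an infinite tape of readings, whose $j$th entry is returned at the sensor's $j$th use. Let $P_x$ be the true law of the tapes under the value $x$. Let $\tilde P_x$ be the law in which the tapes are drawn independently as in the claim. Each combination of prefixes has $P_x$-probability at least $K^{-n|S|}$, and the continuations have the same law in both cases. Hence
$$\tilde P_x\le K^{n|S|}P_x\le\varepsilon^{-1/2}P_x.$$
Under $\tilde P_x$, the policy therefore stops almost surely and errs with probability at most $\sqrt\varepsilon$.

Couple these laws by drawing a *seed*, which consists of one prefix for each sensor $s$ and one continuation for each pair of a sensor $s$ and an $s$-class. With probability at least $1-|X|\sqrt\varepsilon\ge1/2$, the seed makes the policy stop and guess correctly for all $x$ simultaneously.

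Each such seed defines a decision tree that determines $x$. The tree simulates the policy and queries $s$ when the policy uses $s$ for the $(n+1)$st time. The answer selects the continuation to be used. This tree has worst-case cost at least $D(S)$.

Let $Q$ be the set of sensors that the policy uses more than $n$ times, and let $\mathrm{cost}(Q)=\sum_{s\in Q}(r_s-1)$. Averaging over seeds shows that some $x$ satisfies
$$\tilde P_x\big(\mathrm{cost}(Q)\ge D(S)\big)\ge\frac1{2|X|}.\tag{3}$$

Fix an output $o$ and a set $Q_0\subseteq S$. As the suite is independent, there is a unique decomposition $\mathrm{ev}(o)=\sum_sg_s$ with $g_s\in G_s$. If the policy outputs $o$ with $Q=Q_0$, then the tape of each $s\in Q_0$ has an initial segment of length greater than $n$ with evidence $g_s$. The tapes are stochastically independent, so by the claim this has probability $O(n^{-\mathrm{cost}(Q_0)})$.

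Sum over all $o$ and all $Q_0$ of cost at least $D(S)$. Together with (3), this gives $1/(2|X|)\le|O|\cdot O(n^{-D(S)})$, and so $|O|=\Omega(n^{D(S)})$. ∎

### Proof of Lemma 3

We write evidence multiplicatively. Call a reading *rising* if its branch has $\eta>0$ and *falling* if $\eta<0$. By the choice of $\lambda$, rising readings have evidence above $1$ and falling readings have evidence below $1$. Every rule has both kinds.

Any finite set $A$ of positive rationals with elements on both sides of $1$ is the evidence set of a sensor. Give each $a>1$ the weight $\sum_{a'\in A,\,a'<1}(1-a')$, and give each $a\le1$ the weight $\sum_{a'\in A,\,a'>1}(a'-1)$. Normalize the weights to obtain $L(a\mid0)$. The weighted mean of $A$ is $1$, so $L(a\mid1)=aL(a\mid0)$ is a distribution as well. Using the first odd primes, the construction takes polynomial time.

**(a)** Write $|c|$ for the counter sum. Consider the following positions:

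- $(p,\,T-3-|c|,\,c)$ for each $(p,c)$ in the invariant;
- $(E_J,h,c)$ with $c\in\mathbb N^J$ and $|h|+|c|\le T-1$;
- $(\top,T,0)$ and $(\bot,-T,0)$.

We show that each of them, apart from the exits, has a rule whose branches all remain in this set.

At a machine position, use Rule 1 for the instruction supplied by the invariant. Its machine branches have the required height. Its emptying branches have counters $c+\Delta\in\mathbb N^J$ with sum at most $|c|+1$. Their heights have absolute value at most $T-2-|c|$, because $T-3-|c|\ge0$.

At $(E_J,h,c)$ with $c\ne0$, use Rule 2 to decrement a positive counter. If $c=0$, use Rule 3 when $h=T-1$, Rule 4 when $h=1-T$, and Rule 2 with $\Delta=0$ otherwise.

Take the codes of these positions, with all their labels, and divide them by $\pi_0$. The result is a finite set that contains $1$ and is $\{u,v\}$-closed, where $u>1>v$ are the evidences of $H_T$. Lemma 2(b) gives a terminating finite-state policy. Both outputs occur, since the prior is the average of the terminal posteriors. So the policy is exact, and Lemma 1(b) applies.

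Guess $1$ at $u$ and $0$ at $v$. By the definition of evidence, the two error probabilities are at most $1/u$ and $v$. Both tend to zero as $T\to\infty$.

**(b)** Let the implemented sensor have evidences $u>1>v$, and put $F=\{u,v\}$. By Lemma 1(a), $1\in W_F$. Fix witnesses on $W_F\setminus F$, and let $W$ be the set reachable from $1$ by following them until $F$ is met. By Lemma 2, $W$ is finite. Call the points of $W\setminus F$ *inner*.

Every inner point has a larger and a smaller successor. Hence $u=\max W$ and $v=\min W$. From an inner point, every maximal path of rising readings ends at $u$, and every maximal path of falling readings ends at $v$. Write $g_\tau$ for the exponent of $\pi_\tau$ in $g$. The sum $\sum_\tau g_\tau$ is constant on $W$.

*Step 1: the exits.* At the largest inner point, all rising readings lead to $u$, so they have the same evidence. A rising branch into a mode gives two different evidences, one per label. The witness therefore belongs to Rule 3. In the same way, the witness at the smallest inner point belongs to Rule 4.

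Falling readings never change the exponent of $\pi_\top$, so $g_\top=v_\top$ for all inner $g$. The step from the largest inner point to $u$ raises this exponent by one. Thus
$$g_\top=u_\top-1\quad\text{for all inner }g.\tag{4}$$

*Step 2: the labels.* Fix a label $\tau\ne\top$. Every sensor has a rising reading whose target label differs from $\tau$, and such a reading does not increase the exponent of $\pi_\tau$. Following these readings to $u$ gives
$$g_\tau\ge u_\tau\quad\text{for all }g\in W\setminus\{v\}.\tag{5}$$

Put $\hat g=g\pi_\top/u$. For inner $g$, the label exponents of $\hat g$ sum to one, and they are nonnegative by (4) and (5). So $\hat g$ is the code of a position with a unique label.

This label is the source label $\sigma$ of the witness at $g$. Otherwise $g_\sigma=u_\sigma$, and a rising reading with a target other than $\sigma$ would lead to a point of $W\setminus\{v\}$ that violates (5). Consequently, each witness applies a rule to a position in that rule's source mode.

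Say that a position *occurs* if it is coded by $\hat g$ for some $g\in W$. The point $u$ gives $(\top,0,0)$, and $v$ gives a position with label $\bot$ by Step 1. Hence every occurring position in a mode comes from an inner point, and it has a rule all of whose successors occur.

*Step 3: the counters.* Suppose $(E_J,h,c)$ occurs. Rising readings lead from it to $(\top,0,0)$. They remain in mode $E_J$ until the last step, and they change the counters only by decrementing those in $J$. Therefore $c\in\mathbb N^J$.

*Step 4: the invariant.* Let $I$ be the set of configurations $(p,c)$ such that $(p,h,c)$ occurs for some $h$. It is finite. By Step 1, Rule 3 is applied at a position $(E_J,-1,0)$, so $(p_0,0)\in I$.

At an occurring position $(p,h,c)$, Rule 1 is applied for some instruction $(p,\Delta,J,R)$. Then $(E_J,h+1,c+\Delta)$ occurs, so the instruction is enabled by Step 3. Its successors occur as well and thus lie in $I$. Hence $I$ is a finite invariant. ∎

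### Proof of Theorem 3 and of Hardness in Theorem 1

In the instructions below, $J$ contains all counters unless stated otherwise.

**Undecidability.** Halting of deterministic two-counter machines started with zero counters is $\Sigma^0_1$-complete [10]. Express such a machine in the form of Definition 7. A zero test of counter $i$ has $\Delta=0$ and omits $i$ from $J$. A decrement is enabled only when its counter is positive. Halting is an instruction with $\Delta=0$ and $R=\emptyset$. Add a third counter that is incremented after every step.

The run of the resulting machine $M$ is an invariant, and it is contained in every invariant. It is finite iff $M$ halts. By Lemma 3, if $M$ halts, then $N_{S_M}(\varepsilon)=2$ for every $0<\varepsilon<1/2$. If $M$ does not halt, then $S_M$ implements no two-reading sensor. This proves $\Sigma^0_1$-hardness and the uncomputability of $N_S(\varepsilon)$.

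For membership in $\Sigma^0_1$, enumerate the two-reading sensors and apply the decision procedure of Theorem 1 to each.

**EXPTIME-hardness.** Every language in EXPTIME is decided by an alternating polynomial-space Turing machine that halts on all branches [5]. Given an input, use one counter for each pair of a tape cell and a symbol, and keep the head position in the control state. An initial sequence of increments writes the initial tape contents.

Reading a symbol decrements its counter, and writing a symbol increments its counter. An existential choice becomes a choice of instruction, and a universal choice becomes a set $R$. Accepting states have an instruction with $\Delta=0$ and $R=\emptyset$. Rejecting states have no instruction.

The resulting machine $M$ has polynomial size, and it has an invariant iff the input is accepted. An invariant can be restricted to the reachable configurations, in which each of the $k$ counters is at most one. By Lemma 3, the input is accepted iff $S_M$ implements $H_{k+3}$. ∎
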